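# Exact mean-field equations for support vector machines under a fourth-moment condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that a closed system of mean-field equations gives the asymptotic weight norm and the test and leave-one-out field distributions of support vector machines. The patterns are independent, and their normalized features satisfy a norm bound, a second-moment bound and a weak fourth-moment condition. No Gaussian approximation of the features is assumed, and the classes may depend on the inputs in any way. For smooth Lipschitz losses the equations always have a solution. The hinge loss and the hard margin are covered when a regular solution exists, the latter under a restricted isometry condition. We apply the result to isotropic features and to sign-gated machines with a growing number of gates.

## 1. Introduction

In this paper we ask when the statistical mechanics of Support Vector Machines (SVMs) is exact. Buhot and Gordon [1] used replicas to compute the margin, the number of support vectors and the generalization error for a family of gated feature maps with Gaussian inputs. They suggested that this idealized distribution may explain why their predictions differ from practice. The underlying difficulty is that non-linear features are many functions of few random inputs. They are dependent, and their projections need not be Gaussian.

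We show that an exact theory needs only moment bounds. For $D$ features and $P\asymp D$ patterns, we require norms of order $\sqrt D$, bounded second moments, and fourth moments $o(D)$ in every direction. For comparison, a standard Gaussian has fourth moment 3. Given a new pattern, its field is then Gaussian over the draw of the training set. The mean, the variance and a susceptibility depend on the pattern, and solve explicit matrix equations.

Equations with pattern-dependent order parameters were proposed as a variational approximation by Malzahn and Opper [4]. Gardner's calculation [2] has been proved for the perceptron [5], and extended to Gaussian features [6] and Gaussian mixtures [7]. The leave-one-out analysis of El Karoui [8] uses independent coordinates and concentration of quadratic forms. The universality theorems [9–11] replace the features by Gaussian ones, and rest on a central limit theorem for their projections. A different route uses random signs and strong delocalization [12]. Gaussian replacement can fail, and corrected descriptions have been obtained for factor mixtures [13] and quadratic random features [14], and proposed for concentrated designs [15]. Our theorems assume none of these structures, and to our knowledge they are the first of this kind under moment conditions alone.

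The proof combines the cavity expansion [8] with the idea of second-order Poincaré inequalities [16]. Our comparison of two solutions is a matrix version of the overlap fixed point used for message passing [17].

Section 2 defines the machines and the equations. Section 3 states and proves the theorems, and applies them to random and linearly separable tasks. Section 4 concludes.

## 2. The feature-space

The training set consists of $P$ independent, identically distributed pairs $(x^\mu,y^\mu)$, with $y^\mu=\pm1$. A map $\Phi$ sends the inputs to $\mathbb R^D$. A machine without threshold sees only the *signed features* $z^\mu=y^\mu\Phi(x^\mu)/\sqrt D$, whose law we call $\mathcal L$.

We let $P\to\infty$. Both $D$ and $\mathcal L$ may depend on $P$ arbitrarily. We assume that, for a constant $K$, a sequence $\delta\to0$ and every unit vector $v$,

$$|z|\le K\ \text{ a.s.},\qquad P\,\mathbb E(v\cdot z)^2\le K,\qquad P\,\mathbb E(v\cdot z)^4\le\delta. \tag{1}$$

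The weight vector $\hat w$ minimizes

$$\mathcal E(w)=\tfrac12|w|^2+\sum_{\mu=1}^P\ell(z^\mu\cdot w). \tag{2}$$

A *soft loss* is a fixed, non-constant, non-negative, convex, non-increasing, $K$-Lipschitz function. Examples are the hinge and logistic losses. It is *smooth* if it is $C^2$ with $\ell''$ bounded.

The *hard loss* is $0$ for $u\ge1$ and $+\infty$ otherwise. It gives the maximal margin $\kappa=\sqrt D/|\hat w|$, and pattern $\mu$ lies at distance $\kappa\,z^\mu\cdot\hat w$ from the hyperplane. We set $\hat w=0$ if the training set is not separable.

For $\chi>0$ define

$$u(h,\chi)=\arg\min_u\Big\{\ell(u)+\frac{(u-h)^2}{2\chi}\Big\},\qquad a(h,\chi)=\frac{u(h,\chi)-h}{\chi}.$$

Thus $-a$ is a subgradient of $\ell$ at $u$. For a smooth loss, $a=-\ell'(h+\chi a)$, and we also allow $\chi=0$. For the hard loss, $a=(1-h)_+/\chi$. We write $a'$ for $\partial a/\partial h$, set to zero where it does not exist.

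The order parameters form a *profile*: three functions $b$, $\sigma\ge0$ and $\chi$ of $z$. Put $h=b(z)+\sigma(z)g$, with $g$ an independent standard Gaussian. Evaluate $a$ and $u$ at $(h,\chi(z))$, and let $\langle\cdot\rangle$ average over $z$ and $g$. The profile determines

$$m=P\langle az\rangle,\quad \Lambda=-P\langle a'zz^T\rangle,\quad Q=P\langle a^2zz^T\rangle,\quad R=(I+\Lambda)^{-1},\quad \Sigma=RQR,$$

and $q=(|m|^2+\operatorname{tr}\Sigma)/P$. The **mean-field equations** are

$$b(z)=z\cdot m,\qquad \sigma(z)^2=z^T\Sigma z,\qquad \chi(z)=z^TRz. \tag{3}$$

A sequence of profiles is a *regular solution* if

$$\big\langle(b-z\cdot m)^2+|\sigma^2-z^T\Sigma z|+|\chi-z^TRz|\big\rangle\to0,$$

and if $\chi$, $\mathbb E_g a^4$ and the Lipschitz constant of $a(\cdot,\chi)$ are bounded uniformly in $z$ and $P$. For a smooth loss, exact solutions of (3) are regular.

## 3. Cavity calculation

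Let $\hat w_{\setminus\mu}$ be the solution learned without pattern $\mu$.

**Theorem 1 (soft margin).** *Assume (1), and let $\ell$ be a soft loss. Take any regular solution, and any functions $f=f_P(z,h)$ that are uniformly bounded and uniformly Lipschitz in $h$. Then, in probability,*

$$\text{(i)}\quad |\hat w|^2/P-q\to0,$$

$$\text{(ii)}\quad \int f(z,z\cdot\hat w)\,d\mathcal L-\langle f(z,h)\rangle\to0,$$

$$\text{(iii)}\quad \frac1P\sum_\mu f(z^\mu,z^\mu\cdot\hat w_{\setminus\mu})-\langle f(z,h)\rangle\to0.$$

*If $\ell$ is smooth, then (3) has an exact solution for every $P$, and its $m$ and $\Sigma$ are unique.*

A hard margin can be destroyed by two nearly opposite signed features, so it needs a further condition. Let $X$ be the matrix with rows $z^\mu$. We ask that, with probability tending to one,

$$\|X\|\le K,\qquad |X^T\lambda|\ge|\lambda|/K\quad\text{for all $\lambda$ with at most $P/K$ non-zero entries.} \tag{4}$$

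**Theorem 2 (hard margin).** *Assume (1) and (4), and take a regular solution for the hard loss. Then the training set is separable with probability tending to one, and (i)–(iii) hold.*

For the hard loss, $z^\mu\cdot\hat w=\max(1,z^\mu\cdot\hat w_{\setminus\mu})$ exactly. So (iii) gives the distribution of distances to the hyperplane. If $\sigma$ is bounded below, the generalization error and the fraction of support vectors are

$$\epsilon_g=\Pr(h<0)+o(1),\qquad \rho_{sv}=\Pr(h<1)+o(1)=\tfrac1P\operatorname{tr}(I-R)+o(1).$$

The last equality follows from $I-R=\Lambda R$.

The condition $\delta\to0$ cannot be dropped. Take $D=P$, the logistic loss, and $z$ uniform on the signed coordinate vectors, so that $\delta=1$. Equations (3) reduce to a scalar system with $\sigma>0$ independent of $P$. Yet $z\cdot\hat w=0$ for a fraction at least $1/e-o(1)$ of new patterns.

### 3.1. Adding one pattern

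In Sections 3.1–3.3 the loss is a soft loss convolved with a logistic density. Hence

$$-K\le\ell'<0,\qquad 0<\ell''\le c,\qquad |\ell^{(j)}|\le c_j\,\ell''\quad(j\ge3). \tag{5}$$

Here and below, $c$ denotes constants independent of $P$. The derivatives of $a(h,\chi)$ are bounded for bounded $\chi$.

We also take the number $n$ of patterns to be Poisson with mean $P$. The sample $\mathcal S=\{z_i\}$ is then a Poisson process of intensity $\nu=P\mathcal L$. Let $w$ be the minimizer, and put

$$\ell_i^{(j)}=\ell^{(j)}(z_i\cdot w),\qquad H=I+\sum_i\ell''_iz_iz_i^T,\qquad G=H^{-1},\qquad \tilde w=w-\mathbb Ew.$$

Comparison with the zero vector gives $|w|^2\le cn$.

A superscript $+$ refers to the sample enlarged by an independent pattern $z\sim\mathcal L$. We use Mecke's formula and the Poincaré inequality for Hilbert-valued $F$ [18]:

$$\mathbb E\sum_iF(z_i,\mathcal S)=P\,\mathbb EF(z,\mathcal S^+),\qquad \mathbb E|F-\mathbb EF|^2\le P\,\mathbb E|F^+-F|^2. \tag{6}$$

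Write $\|\cdot\|_2$ for the Hilbert–Schmidt norm. By (1) and duality, for any matrix $B$ and function $f$,

$$\int|B\eta|^2d\nu(\eta)\le c\|B\|_2^2,\qquad \Big|\int f\eta\,d\nu\Big|^2+\Big\|\int f\eta\eta^Td\nu\Big\|_2^2\le c\int f^2d\nu. \tag{7}$$

**Lemma 1.** *Let $\Delta=w^+-w$, $a_G=a(z\cdot w,z^TGz)$ and $e=\Delta-a_GGz$. Then $|\Delta|\le c$, $|e|\le c$, $z\cdot\Delta\ge0$, and $\mathbb E_z\,e^THe\le c\delta n/P$.*

*Proof.* Put $a_+=-\ell'(z\cdot w^+)>0$. Strong convexity gives $|\Delta|^2\le a_+\,z\cdot\Delta$, which proves the first three claims.

Let $d_i=a_Gz_i^TGz$. By the definition of $a_G$, the gradient of $\mathcal E^+$ at $w+a_GGz$ is

$$\sum_i\big[\ell'(z_i\cdot w+d_i)-\ell'_i-\ell''_id_i\big]z_i=\sum_i r_i\ell''_iz_i,\qquad |r_i|\le cd_i^2 .$$

By (5), the Hessian of $\mathcal E$ is at least $H/c$ within a bounded distance of $w$. Therefore

$$e^THe\le c\,\Big|\sum_ir_i\ell''_i\,z_i\cdot e\Big|\le c\,\Big(\sum_id_i^4\Big)^{1/2}(e^THe)^{1/2}.$$

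Finally, $\mathbb E_zd_i^4\le c\delta/P$ by (1). ∎

**Lemma 2.** *Let $G'$ be the inverse Hessian of $\mathcal E$ at $w^+$, and let $\chi(z)=z^T(\mathbb EG)z$. Then*

$$\mathbb E\|G'-G\|^4\le c\delta,\qquad \mathbb E\big(z^TGz-\chi(z)\big)^2\le c\delta .$$

*Proof.* Put $\beta_i=(\ell''_i)^{1/2}G^{1/2}z_i$, so that $\sum_i\beta_i\beta_i^T\preceq I$. Apply Jensen's inequality to each eigenvalue. For real $x_i$ and $p=2,4$, this gives

$$\operatorname{tr}\Big(\sum_ix_i\beta_i\beta_i^T\Big)^p\le\sum_ix_i^p|\beta_i|^2\le c\sum_i\ell''_ix_i^p. \tag{8}$$

Let $\theta_i=\ell''(z_i\cdot w^+)/\ell''_i-1$ and $\Theta=\sum_i\theta_i\beta_i\beta_i^T$. Then $G'=G^{1/2}(I+\Theta)^{-1}G^{1/2}$ and $\|(I+\Theta)^{-1}\|\le c$. By (5),

$$\big(\theta_i-d_i\ell'''_i/\ell''_i\big)^2+\theta_i^4\le c\big((z_i\cdot e)^2+d_i^4\big).$$

Lemma 1 and (8) give $\mathbb E\operatorname{tr}\Theta^4\le c\delta$, which proves the first claim. With the identity $(I+\Theta)^{-1}=I-\Theta+\Theta(I+\Theta)^{-1}\Theta$, they also give

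$$G^+-G=-\sum_i\ell'''_id_i\,Gz_iz_i^TG+W-vv^T,\qquad \mathbb E\|W\|_2^2\le c\delta .$$

Here $vv^T=G'-G^+$ has rank one, and $|v|\le1$.

We bound the quadratic form $\eta\mapsto\eta^T(G^+-G)\eta$ in $L^2(\nu)$. The last two terms have mean squared norm at most $c\delta$, by (7) and (1). The first term equals $-a_G\,z^TGv_\eta$, where $v_\eta=\sum_i\ell'''_i(\eta^TGz_i)^2z_i$. Since $\sum_i\beta_i\beta_i^T\preceq I$,

$$\mathbb E_z(z^TGv_\eta)^2\le\frac cP\,v_\eta^TGv_\eta\le\frac cP\sum_i(\eta^TGz_i)^4 .$$

The $\nu$-integral of the right side is at most $c\delta n/P$. The Poincaré inequality now proves the second claim. ∎

Let $a_0$ and $a_0'$ be the values of $a$ and $a'$ at $(z\cdot w,\chi(z))$. Combine the two lemmas with the Sherman–Morrison formula and with $a'=-\ell''(u)/(1+\chi\ell''(u))$. Up to bounded errors that tend to zero in mean square,

$$a_+\simeq a_0,\qquad \Delta\simeq a_0Gz,\qquad z\cdot w^+\simeq u(z\cdot w,\chi(z)),\qquad \ell''(z\cdot w^+)\,G^+z\simeq-a_0'Gz. \tag{9}$$

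### 3.2. The distribution of the fields

Test functions may depend on $P$, with bounds uniform in $P$. Primes denote derivatives in the scalar argument. The key fact is that non-linear averages over a new pattern respond almost linearly to the fluctuations of $w$.

**Lemma 3.** *Let $\psi(\eta,h)$, $\psi'$ and $\psi''$ be bounded, and let $J=\int\psi(\eta,\eta\cdot w)\,\eta\eta^Td\nu$.*

*(a) $\mathbb E\|J-\mathbb EJ\|_2^2=o(P)$.*

*(b) Let $\varphi'=\psi$, and let $M=\int\varphi(\eta,\eta\cdot w)\,\eta\,d\nu$ be square-integrable. If $\bar J$ is deterministic, $\|\bar J\|\le c$ and $\mathbb E\|J-\bar J\|_2^2=o(P)$, then*

$$\mathbb E|M-\mathbb EM-\bar J\tilde w|^2=o(P).$$

*Proof.* (a) Define the linear map $T(v)=\int\psi'(\eta,\eta\cdot w)(\eta\cdot v)\,\eta\eta^Td\nu$. Taylor's formula, (7) and (1) give

$$\|J^+-J-a_GT(Gz)\|_2^2\le c\int\big[(\eta\cdot e)^2+(\eta\cdot\Delta)^4\big]d\nu\le c(|e|^2+\delta).$$

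The map $T$ does not depend on $z$. Its squared Hilbert–Schmidt norm is at most

$$c\iint|\eta\cdot\eta'|^3\,d\nu\,d\nu\le cP\sqrt\delta,$$

by Cauchy–Schwarz and (1). Hence $\mathbb E_z\|T(Gz)\|_2^2\le c\sqrt\delta$, and (6) applies.

(b) In the same way,

$$|M^+-M-\bar J\Delta-a_G(J-\bar J)Gz|^2\le c(|e|^2+\delta).$$

Moreover $\mathbb E|(J-\bar J)Gz|^2\le(c/P)\,\mathbb E\|J-\bar J\|_2^2\to0$. Apply (6) to $M-\bar Jw$. ∎

Let $S$ be the covariance matrix of $w$. The *empirical profile* is

$$b=z\cdot\mathbb Ew,\qquad \sigma^2=z^TSz,\qquad \chi=z^T(\mathbb EG)z .$$

It satisfies $\langle b^2+\sigma^2\rangle\le c$.

**Lemma 4.** *Suppose that $f(z,h)$, or its derivative $f'$, is uniformly Lipschitz in $h$. For the empirical profile,*

$$\int\big|\mathbb E_{\mathcal S}f(z,z\cdot w)-\mathbb E_gf(z,h)\big|\,d\mathcal L\to0 .$$

*Proof.* By smoothing, we may assume that the derivatives of orders 2 to 4 are bounded. The two fields have the same conditional mean, so we may subtract an affine function and assume $f=f'=0$ at $b(z)$. We may also multiply $f$ by any sign depending on $z$. It therefore suffices to prove the claim without the absolute value.

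Put

$$\varphi(z,x)=\int_0^1\mathbb E_gf'\big(z,\,b+s(x-b)+\sqrt{1-s^2}\,\sigma g\big)\,ds .$$

The first three derivatives of $\varphi$ are bounded, and $|\varphi|\le c(|x-b|+\sigma)$. Gaussian integration by parts gives Stein's equation

$$f(z,x)-\mathbb E_gf(z,h)=(x-b)\varphi-\sigma^2\varphi' .$$

Set $x=z\cdot w$ and average. With $M$ and $J$ as in Lemma 3, the right side becomes

$$\frac1P\Big[\mathbb E\,M\cdot\tilde w-\operatorname{tr}(S\,\mathbb EJ)\Big]=\frac1P\,\mathbb E\big[(M-\mathbb EM-(\mathbb EJ)\tilde w)\cdot\tilde w\big].$$

This tends to zero by Lemma 3, since $\mathbb E|\tilde w|^2\le cP$. ∎

The observables are also self-averaging. Let $F=|w|^2$, or $F=\int f(\eta,\eta\cdot w)\,d\nu$ with $f'$ and $f''$ bounded. Then $F^+-F=V\cdot\Delta+O(1)$, where $V$ is independent of $z$ and $|V|^2\le c(P+n)$. Lemma 1, (1) and (6) give

$$\operatorname{Var}F\le cP(1+P\delta)=o(P^2). \tag{10}$$

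### 3.3. Closing the equations

**Lemma 5.** *The empirical profile is a regular solution, and $\mathbb E|w|^2/P=\langle au\rangle+o(1)$.*

*Proof.* The uniform bounds follow from (5). Let $m,\Lambda,Q,R,\Sigma$ be the quantities that this profile determines.

*The mean.* Stationarity reads $w=-\sum_i\ell'_iz_i$, so $\mathbb Ew=P\,\mathbb E[a_+z]$. By (9), Lemma 4 and (7), $|\mathbb Ew-m|^2=o(P)$. Hence $\langle(b-z\cdot m)^2\rangle\to0$.

*The susceptibility.* Put $J_1=-P\,\mathbb E_z[a_0'zz^T]$ and $J_2=P\,\mathbb E_z[a_0^2zz^T]$. Lemmas 3(a) and 4, with (7), give

$$\mathbb E\|J_1-\Lambda\|_2^2+\mathbb E\|J_2-Q\|_2^2=o(P). \tag{11}$$

Call a deterministic matrix $B$ a *test matrix* if $\|B\|\le c$ and $\|B\|_2^2\le cP$. From $G-R=G(R^{-1}-H)R$ we obtain

$$\operatorname{tr}B(G-R)=\operatorname{tr}(RBG\Lambda)-\sum_i\ell''_i\,z_i^TRBGz_i .$$

By Mecke's formula and (9), the sum has expectation $\mathbb E\operatorname{tr}(RBGJ_1)+o(P)$. So (11) gives

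$$\operatorname{tr}B(\mathbb EG-R)=o(P). \tag{12}$$

Take $B=\int s(\eta)\,\eta\eta^Td\nu$, where $s(\eta)$ is the sign of $\chi(\eta)-\eta^TR\eta$. This is a test matrix by (1) and (7). It follows that $\langle|\chi-z^TRz|\rangle\to0$.

*The variance.* Let $B$ be a test matrix and $M=P\,\mathbb E_z[a_0z]$. Stationarity, Mecke's formula and (9) give

$$\operatorname{tr}(BS)=\mathbb E\,w^TB\tilde w=P\,\mathbb E\big[a_+z^TB(\tilde w+\Delta)\big]=\mathbb E\,M^TB\tilde w+\mathbb E\operatorname{tr}(BGJ_2)+o(P).$$

In the last step we used $\mathbb E(z^TB\tilde w)^2\le c$.

By Lemma 3(b) with $\bar J=-\Lambda$, the first term is $-\operatorname{tr}(\Lambda BS)+o(P)$. By (11) and (12), the second is $\operatorname{tr}(BRQ)+o(P)$. Replacing $B$ by $RB$ yields $\operatorname{tr}B(S-\Sigma)=o(P)$. Choosing signs as before gives $\langle|\sigma^2-z^T\Sigma z|\rangle\to0$.

*The norm.* Mecke's formula gives $\mathbb E|w|^2=P\,\mathbb E[a_+\,z\cdot w^+]$. Apply (9) and Lemma 4 after truncating the field. Truncation is harmless because $a$ is bounded and both fields are bounded in $L^2$. ∎

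### 3.4. Comparing two solutions

It remains to show that (3) determines the answer. The next lemma carries the convexity of (2) over to the mean-field equations.

**Lemma 6.** *Take two regular solutions, indexed by $j=1,2$, possibly for different soft or hard losses. Their Gaussian variables can be coupled, conditionally on $z$, so that for some $\mathcal D\ge0$,*

$$\mathcal D=\langle(a_1-a_2)(u_1-u_2)\rangle+o(1),\qquad \langle(h_1-h_2)^2\rangle\le K\mathcal D+o(1),\qquad |\sqrt{q_1}-\sqrt{q_2}|\le\sqrt{\mathcal D}.$$

*Moreover $q_j=\langle a_ju_j\rangle+o(1)$. For exact solutions the error terms vanish, and $\mathcal D=0$ implies $m_1=m_2$ and $\Sigma_1=\Sigma_2$.*

*Proof.* Consider the compact convex set of matrices $Y$ such that

$$\begin{pmatrix}\Sigma_1&Y\\Y^T&\Sigma_2\end{pmatrix}\succeq0 .$$

Given $Y$, let $g_1$ and $g_2$ be jointly Gaussian with correlation

$$\frac{z^TYz}{(z^T\Sigma_1z\;z^T\Sigma_2z)^{1/2}},$$

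taken to be zero if the denominator vanishes. Put $v_j=a_jR_jz$ and $\Sigma_{jl}=P\langle v_jv_l^T\rangle$. Then $\Sigma_{jj}=\Sigma_j$, so $Y\mapsto\Sigma_{12}$ maps the set continuously into itself. Choose a fixed point by Brouwer's theorem.

Since the profiles are regular solutions, the conditional covariance of $h_j$ and $h_l$ equals $z^T\Sigma_{jl}z$, up to an error tending to zero in $L^1(\mathcal L)$. Write $u_l=b_l+\sigma_lg_l+\chi_la_l$ and $Q_{jl}=P\langle a_ja_lzz^T\rangle$. Gaussian integration by parts gives

$$P\langle a_ju_l\rangle=m_j\cdot m_l-\operatorname{tr}(\Lambda_j\Sigma_{jl})+\operatorname{tr}(Q_{jl}R_l)+o(P).$$

But $(I+\Lambda_j)\Sigma_{jl}=Q_{jl}R_l$. Hence

$$\langle a_ju_l\rangle=m_j\cdot m_l/P+\langle v_j\cdot v_l\rangle+o(1).$$

Set $\mathcal D=|m_1-m_2|^2/P+\langle|v_1-v_2|^2\rangle$. The first claim follows by bilinearity, the second from (1), and the third from the triangle inequality. The remaining claims are read off from the same formulas. ∎

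### 3.5. Proofs of the theorems

In this section $c_0$ denotes constants that do not depend on $P$ or on the smoothing.

*Proof of (i) and (ii) in Theorem 1.* Given $\tau>0$, choose a logistic smoothing $\ell_1$ with $\ell\le\ell_1\le\ell+\tau$. Let profile 1 be its empirical profile, and let profile 2 be the given solution. Convexity gives

$$(a_1-a_2)(u_1-u_2)\le\ell_1(u_2)-\ell_1(u_1)+\ell(u_1)-\ell(u_2)\le\tau .$$

So $\mathcal D\le\tau+o(1)$. By Lemmas 4–6 and (10), the Poisson minimizer $w$ satisfies (i) and (ii) up to errors $c_0(\tau+\sqrt\tau)+o(1)$.

Draw all patterns from one independent sequence, and let $w_j$ be the $\ell_1$-minimizer for the first $j$ of them. For $j<j'$, strong convexity gives

$$\tfrac12|w_{j'}-w_j|^2\le\sum_{j<i\le j'}\ell_1(z^i\cdot w_j).$$

The added patterns are independent of $w_j$. It follows that

$$\mathbb E|w-w_P|^2\le c\sqrt P. \tag{13}$$

Strong convexity also gives $|\hat w-w_P|^2\le2\tau P$. By (1), the integral in (ii) is a Lipschitz function of $\hat w/\sqrt P$. Let $P\to\infty$ and then $\tau\to0$.

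*Existence and uniqueness.* For a smooth loss, a triple $(m,\Sigma,R)$ defines a profile through (3), and hence a new triple. This map is continuous and preserves the compact convex set

$$|m|^2\le K^3P,\qquad 0\preceq\Sigma\preceq K^3I,\qquad 0\preceq R\preceq I .$$

Brouwer's theorem gives a solution. For two exact solutions, monotonicity of $\ell'$ gives $\mathcal D\le0$, and Lemma 6 gives uniqueness.

*Proof of separability, (i) and (ii) in Theorem 2.* Fix a large $C$, and choose a logistic smoothing of the hinge loss with

$$C(1-u)_+\le\ell_1(u)\le C(1-u)_++1/C .$$

Let profile 1 be its empirical profile and profile 2 the given solution. Put $V=(1-u_1)_+$. We have $u_2\ge1$, with equality when $a_2>0$. So convexity gives

$$(a_1-a_2)(u_1-u_2)\le1/C-CV+a_2V .$$

Also $V\le(1-h_1)_+\le\chi_2a_2+|h_1-h_2|$, and regularity gives $\langle(a_2-C/2)_+^2\rangle\le c_0/C^2$. Lemma 6 and Cauchy–Schwarz then yield

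$$\mathcal D+\tfrac C2\langle V\rangle\le\frac{c_0}C\big(1+\sqrt{\mathcal D}\big)+o(1).$$

Hence $\mathcal D\le c_0/C+o(1)$ and $\langle V\rangle\le c_0/C^2+o(1)$. As before, $w$ satisfies (i) and (ii) up to errors that vanish as $C\to\infty$. In particular $|w|^2\le c_0P$ with probability tending to one.

We next bound the violation vector $\zeta=(1-Xw)_+\in\mathbb R^P$. Since $z\cdot w^+\ge z\cdot w$,

$$(1-z\cdot w^+)_+^2\le2C(1-z\cdot w^+)_++4(1-C-z\cdot w)_+^2 .$$

By (9) and Lemma 4, the expectation of the right side is at most

$$2C\langle V\rangle+8\langle(\chi_2a_2-C)_+^2\rangle+8\langle(h_1-h_2)^2\rangle+o(1)\le c_0/C+o(1).$$

Mecke's formula converts this into a bound for the patterns of the Poisson sample. Those of the first $P$ patterns that lie outside it are independent of $w$, and contribute $O(\sqrt P)$. So $\mathbb E|\zeta|^2\le c_0P/C+o(P)$. With probability at least $1-c_0C^{-1/2}-o(1)$, we therefore have $|\zeta|\le C^{-1/4}\sqrt P$.

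We now repair these violations. Let $\lambda\ge0$ be a unit vector. Since $Xw+\zeta\ge1$ coordinatewise,

$$|\lambda|_1\le c_0\sqrt P\,\big(|X^T\lambda|+C^{-1/4}\big).$$

Outside its $\lfloor P/K\rfloor$ largest entries, $\lambda$ has Euclidean norm at most $c_0|\lambda|_1/\sqrt P$. So (4) gives

$$|X^T\lambda|\ge1/K-c_0\big(|X^T\lambda|+C^{-1/4}\big).$$

For large $C$, this means that $|X^T\lambda|\ge|\lambda|/c_0$ for all $\lambda\ge0$. By the minimax theorem there is a vector $w'$ with $Xw'\ge\zeta$ and $|w'|\le c_0|\zeta|$.

The vector $w+w'$ is feasible. The training set is thus separable, and $|\hat w|\le|w|+c_0|\zeta|$. Strong convexity of the $\ell_1$-energy and (13) give

$$|\hat w-w_P|^2\le|\hat w|^2+2P/C-|w_P|^2\le c_0C^{-1/4}P+o(P).$$

Let $P\to\infty$ and then $C\to\infty$.

*Proof of (iii) in both theorems.* The proofs above apply unchanged to $P-1$ or $P-2$ patterns. Let $w^\circ$ be learned without patterns 1 and 2. For a soft loss, $|\hat w_{\setminus1}-w^\circ|\le K^2$. For the hard loss, the feasible sets are nested, so (i) gives

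$$|\hat w_{\setminus1}-w^\circ|^2\le|\hat w_{\setminus1}|^2-|w^\circ|^2=o(P)$$

in probability. This difference is independent of $z^1$. By (1), $z^1\cdot(\hat w_{\setminus1}-w^\circ)\to0$ in probability, and likewise for pattern 2.

Given $w^\circ$, the two patterns are independent. So (ii) shows that the product of the first two terms in (iii), each centered by $\langle f\rangle$, has expectation $o(1)$. By exchangeability, the centered average tends to zero in mean square. ∎

### 3.6. Random and linearly separable tasks

We now consider the hard margin with $P/D\to\alpha>0$. A task is *random* if its classes are fair coins independent of the inputs.

**Corollary 1.** *Let the task be random, with $\alpha<2$. Suppose that $\mathbb E\,\Phi\Phi^T=I$, that $|\Phi|^2/D$ is bounded and tends to 1 in probability, and that $\sup_{|v|=1}\mathbb E(v\cdot\Phi)^4=o(D)$. Assume also (4). Then $\kappa$ converges in probability to the solution of Gardner's equation*

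$$\alpha\,\mathbb E(\kappa-g)_+^2=1,$$

*and the distribution of distances converges to the law of $\max(\kappa,g)$.*

*Proof.* Let $\kappa$ solve the equation. Take $b=0$, $\sigma=1/\kappa$ and $\chi=1-\alpha\Pr(g<\kappa)$. Then $\chi>0$, because

$$\mathbb E(\kappa-g)_+^2=\kappa\,\mathbb E(\kappa-g)_++\Pr(g<\kappa).$$

This profile gives $m=0$, $R=(\chi+o(1))I$ and $\Sigma=(\sigma^2+o(1))I$. It is a regular solution, and Theorem 2 applies. ∎

We finally treat the sign-gated machines of [1]. The input $x\in\mathbb R^N$ is standard Gaussian. The features are

$$x_j\quad(j\le N),\qquad \operatorname{sign}(x_i)\,x_j\quad(i\le k,\ j\le N,\ j\ne i).$$

We omit the $k$ features $|x_i|$ of the original map. Their sum acts as a threshold, and violates the second bound in (1) when $k\to\infty$.

Let $k\le N-1$ and $k/N\to\gamma$. The task is either random, with $\alpha<2$, or linearly separable, with $y=\operatorname{sign}(x_N)$. Let $F$ put mass $1-\gamma$ at 1, and mass $\gamma/2$ at each of $1\pm2/\pi$.

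For a number $r$ and a function $\omega\in L^2(F)$, put $\sigma^2=\int\xi\,\omega(\xi)^2dF(\xi)$ and $h=r|t|+\sigma g$, where $t$ is another independent standard Gaussian. Consider the convex program

$$\text{minimize}\quad r^2+\int\omega^2dF\qquad\text{subject to}\quad\sqrt{\alpha\langle(1-h)_+^2\rangle}\le\int\sqrt\xi\,\omega\,dF, \tag{14}$$

with $r=0$ imposed for the random task.

**Corollary 2.** *For these machines, in probability, $\kappa^{-2}$ converges to the value of (14). With $h$ evaluated at the minimizer, $\epsilon_g\to\Pr(h<0)$, $\rho_{sv}\to\Pr(h<1)$, and the distances have the limit law of $\kappa\max(1,h)$.*

*Proof.* We first check (1) and (4). Decoupling [20, Theorem 3.1.1] and sub-Gaussian moment bounds give $\|v\cdot\Phi\|_{L^p}\le cp$ for unit $v$ and $p\ge2$. Also $\max_\mu\big||z^\mu|^2-1\big|\to0$ in probability. Replacing $z$ by zero when $|x|^2>2N$ has exponentially small effects, and ensures (1).

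We use the following result of [19]. Take $P\asymp D$ independent symmetric vectors in $\mathbb R^D$ with uniformly sub-exponential projections. Suppose that their squared norms, divided by $D$, tend uniformly to 1 in probability. Then, for some $\varepsilon>0$ and with probability tending to one, any $\varepsilon P$ of them form a matrix whose singular values lie in $[\sqrt D/2,\,2\sqrt D]$.

Singular values are unchanged by random signs, so this applies to our features. Splitting the patterns into boundedly many groups gives (4).

The program (14) is strictly feasible. To see this, take $\omega=L/\sqrt\xi$ with $L$ large, and with $r/L$ large for the separable task. At the minimizer, $\sigma>0$ and the constraint is active. Write the Lagrange multiplier of the squared constraint as $1/\chi>0$. Put

$$\lambda=\frac{\alpha\Pr(h<1)}\chi,\qquad A=\frac{\alpha\langle(1-h)_+^2\rangle}{\chi^2}.$$

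Stationarity gives

$$\omega(\xi)=\frac{\sqrt{A\xi}}{1+\lambda\xi},\qquad \chi=\int\frac{\xi\,dF}{1+\lambda\xi}, \tag{15}$$

and, for the separable task, $r=\alpha\langle(1-h)_+|t|\rangle/\chi$.

Take the profile with $b=r|x_N|$ and with these constants $\sigma$ and $\chi$. By symmetry, $z\cdot m=(1+o(1))\,b$.

The second-moment matrix of $\Phi$ is $\Gamma=I+(2/\pi)U$. Here $U$ exchanges the gated coordinates $(i,j)$ and $(j,i)$ when $i,j\le k$, and vanishes elsewhere. The limiting spectral law of $\Gamma$ is $F$.

The $k+1$ coordinates containing $x_N$ form a separate diagonal block of $\Lambda$ and $Q$, and carry a vanishing share of $|z|^2$. Outside this block, up to $o(1)$ in operator norm,

$$R=(I+\lambda\Gamma)^{-1},\qquad \Sigma=A\,\Gamma(I+\lambda\Gamma)^{-2}.$$

Both matrices are combinations of $I$, $U$ and $U^2$. The corresponding quadratic forms concentrate after division by $D$, since

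$$\Phi^TU\Phi=\Big(\sum_{i\le k}|x_i|\Big)^2-\sum_{i\le k}x_i^2,\qquad \Phi^TU^2\Phi=(k-1)\sum_{i\le k}x_i^2 .$$

So (15) shows that the profile is a regular solution, with $Pq/D\to r^2+\int\omega^2dF$. Theorem 2 applies. ∎

For $\gamma=0$, the program (14) is that of the plain perceptron at load $\alpha=P/D$. This proves the scaling in $1+k$ predicted in [1], for every $k=o(N)$. The perceptron asymptote $\epsilon_g\sim0.5005/\alpha$ [3] therefore carries over to these machines.

One constant of [1] needs correction. For $\gamma=0$, equation (15) gives $\chi=1-\alpha\rho_{sv}$. Lemma 6 gives $\kappa^{-2}=\alpha\langle(1-h)_+\rangle/\chi$. By Cauchy–Schwarz and the active constraint, $\alpha\langle(1-h)_+\rangle\le\sigma\le1/\kappa$. Hence

$$1-\kappa\le\alpha\rho_{sv}\le1 .$$

For the separable task, $\kappa\to0$ as $\alpha\to\infty$, since bounded $(r,\sigma)$ become infeasible. Thus $\alpha\rho_{sv}$ tends to 1, rather than to the value 0.952 stated in [1].

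For $\gamma>0$, the correlations between features matter and the scaling fails. For the random task, expanding (15) at small $\alpha$ gives

$$\kappa^{-2}=\alpha+(1+4\gamma/\pi^2)\,\alpha^2+O(\alpha^3).$$

## 4. Conclusions

Under the moment conditions (1), the equations (3) give the exact asymptotics of the SVM for smooth soft losses. They do so for the hinge loss when a regular solution exists. In any case, the hinge machine is the limit of its smoothed versions. For the hard margin they require a regular solution and condition (4).

The features need no Gaussian substitute. The Gaussian variable in the theory comes from the sampling of the training set, and the pattern distribution enters through the functions $b$, $\sigma$ and $\chi$. The theory therefore applies to the distributions built around prototypes that were proposed in [1], whenever they satisfy (1).

The theorems do not cover second-moment matrices with diverging eigenvalues, such as those produced by an unpenalized threshold. They also leave open the behaviour at the capacity, where $\chi$ vanishes.
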